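\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{illustration}[theorem]{Illustration}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathrm M}
\newcommand{\Mh}{\widehat{\mathrm M}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\fc}{\mathfrak c}
\newcommand{\fC}{\mathfrak C}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
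\newcommand{\one}{\mathbf 1}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\tol}{tol}
\DeclareMathOperator{\bias}{bias}
\DeclareMathOperator{\re}{Re}

\title{\textsc{Linear Functional Estimation beyond the Spectral Cut-off:\\
Exact Minimax Risk for Light-Tailed Signals\\
under Unknown Multiplicative Error}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We estimate a value of the density, of one of its derivatives, or of the survival function of a positive random variable $X$. The data are $N$ copies of $Y=X\eps$ and $M$ copies of the error $\eps$, whose distribution is unknown and super smooth. Spectral cut-off estimators use only those frequencies at which the Mellin transform of the error exceeds the noise level. We show that much higher frequencies can be recovered if the upper tail of $X$ is light, as it is for beta, gamma and Weibull signals. For lognormal errors and bounded $X$, the highest recoverable frequency is of order $(\ln n)^{3/4}$ instead of $(\ln n)^{1/2}$, where $n=N\wedge M$. We determine the minimax risk, with its exact constant, over Mellin--Sobolev balls with a bound on the growth of the moments. A single estimator attains it on all these classes, without knowledge of the smoothness, the error distribution or the tail of the signal. It also yields confidence intervals which are valid without any lower bound on the Mellin transform of the error, and whose length adapts to the error and to the tail with the optimal constant.
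\end{abstract}

\tableofcontents

\section{Introduction}

A positive signal $X$ with Lebesgue density $f$ is observed through
\[
Y=X\eps ,
\]
where the positive error $\eps$ is independent of $X$ and has an unknown density $f_\eps$. We are given $N$ copies of $Y$ and $M$ copies of $\eps$. The target $\lambda(f)$ is the derivative $f^{(p)}(x_o)$ of order $p\ge0$ at a point $x_o>0$, or the survival probability $\mathbb P(X>x_o)$, to which we assign the order $p=-1$.

\citet{JS} estimate $\lambda(f)$ by dividing empirical Mellin transforms on a vertical line with real part $c$ and discarding the high frequencies. Suppose that $f$ has Mellin--Sobolev regularity $s$ and that the transform of the error decays like $\exp(-a|t|^\beta)$. With $n=N\wedge M$ and $\gamma=2(s-p)-1$, their risk bound is of order
\begin{equation}\label{eq:classical}
k_0^{-\gamma},\qquad\text{where}\quad k_0=\Big(\frac{\ln n}{2a}\Big)^{1/\beta}
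\end{equation}
is the frequency at which the transform of the error reaches the noise level. This is also the rate of additive deconvolution of the log-transformed data.

For the usual lifetime distributions, however, the Mellin transform is analytic on a whole half-plane. This holds for both signals in the simulations of \citet{JS}, a beta and a gamma distribution. We ask what accuracy is possible for such signals, and whether it can be reached when neither the error nor the tail of the signal is known.

\medskip
\noindent\textbf{Related Work and Contribution.}
Logarithmic rates for super smooth errors go back to \citet{CH} and \citet{Fan}. Exact constants were found by \citet{Efr} and \citet{BT}, and additional error samples were studied by \citet{Neu} and \citet{Joh}. In the multiplicative model, \citet{BCJ} treat linear functionals with a known error and \citet{BJS} treat global risks with an unknown error. \citet{BG} show that a moment condition and a suitable choice of the line improve the dependence of the risk on $x_o$, while the rate in the sample size stays the same.

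It is known that control of \emph{both} tails can improve the rate. The closest result is that of \citet{Mei} for compactly supported or rapidly decaying densities in the additive model; see also \citet{WY} for Gaussian mixtures, and \citet{BBP} and \citet{BDM} for deterministic analogues. On the logarithmic scale such conditions exclude beta, gamma and Weibull signals, whose densities behave like a power at zero. \citet{DM} use a one-sided support condition for another purpose, namely to deal with zeros of the transform of the error.

We restrict only the upper tail, through a bound $(\E X^\rho)^{1/\rho}\le\mu(\rho)$ for $\rho\ge1$. Let $k_n>k_0$ solve
\begin{equation}\label{eq:intro}
\frac1\pi\int_{\R}\frac{\big(\frac12\ln n-a|t|^\beta\big)_+}{(k_n-t)^2}\dd t=\ln\frac{\mu(k_n)}{x_o}.
\end{equation}
Suppose that $\ln(\mu/x_o)$ varies slowly, which covers bounded signals and all tails of gamma or Weibull type. Our main result, Theorem~\ref{thm:main}, states that the minimax mean squared error over a Mellin--Sobolev ball of radius $R$ is
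\[
(1+o(1))\,\frac{R^2x_o^{-2(c+p)}}{\pi\gamma}\,k_n^{-\gamma}.
\]
Compared with \eqref{eq:classical}, nothing is gained for $\beta<1$. For $\beta=1$, the case of gamma errors, bounded signals give a better constant. For $\beta>1$ the exponent of $\ln n$ improves from $\gamma/\beta$ to $\gamma(\beta+1)/(2\beta)$. One estimator attains the exact risk for all $s,R,a,\beta$ and $\mu$. For bounded signals and $c=1$ it also has risk $O((\ln n)^{-\gamma/2})$ under \emph{every} error distribution, which is the rate that \eqref{eq:classical} gives for lognormal errors.

Several of our tools are classical. The estimator optimizes a functional over a confidence set of distributions, as in \citet{Sta} and \citet{IW}, and is analysed through a modulus of continuity, as in \citet{Don}. We continue transforms into the half-plane by Carleman's formula \citep{Aiz}. The lower bound in $M$ follows \citet{Neu} in perturbing signal and error so that the law of $Y$ is unchanged. Adaptation to the tail rests on testing positive measures against squares, in the spirit of the Chebyshev--Markov--Stieltjes inequalities. The main point of the upper bound is that this last step can be done with no loss in the constant.

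\medskip
\noindent\textbf{Outline.}
Section~\ref{sec:model} introduces the model, the classes and the resolution $k_n$. Section~\ref{sec:known} states a stability inequality and a lower bound for a given error distribution. Section~\ref{sec:unknown} constructs the estimator, derives the exact minimax risk and lists the resulting rates. The longer proofs are in the appendix.

\section{Model Assumptions and Theoretical Background}\label{sec:model}

\subsection{The Multiplicative Measurement Model}

As in \citet{JS}, there are two statistical regimes.
\begin{itemize}
\item \textbf{(SRI) Known Error Distribution.} We observe i.i.d.\ copies $Y_1,\dots,Y_N$ of $Y$ and know $f_\eps$. We then set $M=\infty$.
\item \textbf{(SRII) Unknown Error Distribution.} Instead of knowing $f_\eps$, we observe i.i.d.\ copies $\eps_1,\dots,\eps_M$ of $\eps$, independent of the first sample.
\end{itemize}

\begin{notation}
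We fix $x_o>0$, an integer $p\ge-1$ and $c\ge1$, with $c>1$ if $p=-1$. We write $\iota=\sqrt{-1}$ and
\[
n=N\wedge M\ge3,\qquad L=\ln n,\qquad \bar k=e^{\sqrt L},\qquad \zeta=e^{L/\ln L}.
\]
Limits are taken as $n\to\infty$. The positive constants $\fc,\fC$ may change from line to line. They depend on fixed parameters only, and not on $N$, $M$ or the member of a class under consideration.
\end{notation}

\subsection{The (empirical) Mellin Transform}

For a measure $Q$ on $(0,\infty)$ let $\M_Q(z)=\int x^{c-1+z}Q(\mathrm dx)$. The transforms of the three laws satisfy $\M_Y=\M_X\M_\eps$. We set
\[
\Mh_Y(z)=\frac1N\sum_{j=1}^NY_j^{c-1+z},\qquad
\Mh_\eps(z)=\frac1M\sum_{j=1}^M\eps_j^{c-1+z},\qquad
\|h\|^2=\int_{-\bar k}^{\bar k}|h(\iota t)|^2\dd t,
\]
with $\Mh_\eps=\M_\eps$ in (SRI). Our frequency $t$ is $2\pi$ times that of \citet{JS}.

Let $V\ge0$ be continuous and supported in a compact interval $I$. For $z=\sigma+\iota t$ with $\sigma>0$ define
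\[
P_z(y)=\frac{\sigma}{\pi(\sigma^2+(t-y)^2)},\qquad
P[V](z)=\int P_z(y)V(y)\dd y,\qquad
H_V(z)=\exp\Big(\frac1\pi\int\frac{V(y)}{z-\iota y}\dd y\Big).
\]
The function $H_V$ is analytic off the segment $\iota I$. On the right half-plane it is bounded and $|H_V|=e^{P[V]}\ge1$. Its boundary values satisfy $|H_V(\iota y)|=e^{V(y)}$ almost everywhere. The following form of Carleman's formula approximates $e^{zw}$ on a half-line by frequencies from $I$ alone.

\begin{lemma}[Preliminary Inequality]\label{lem:carleman}
Let $H=H_V$, $A_V=\pi^{-1}\int V$, $u\in\R$, $z=\sigma+\iota t$ with $\sigma>0$, and
\[
K_z(w)=\frac{e^{zu}}{H(z)}\int_IP_z(y)H(\iota y)e^{\iota y(w-u)}\dd y .
\]
Then for all $w\in\R$ and $\rho\ge2\sigma$,
\[
|K_z(w)-e^{zw}|\le e^{\sigma u-P[V](z)}\big(1+\one_{\{w>u\}}e^{A_V/\rho+\rho(w-u)}\big).
\]
\end{lemma}

\begin{proof}
Since $|H(\iota y)|=1$ off $I$, extending the integral to $\R$ changes it by at most $1$. For $w\le u$ the extended integral equals $H(z)e^{z(w-u)}$, by the Poisson formula for bounded analytic functions. For $w>u$ write $P_z(y)=\sigma/(\pi(z-v)(\bar z+v))$ with $v=\iota y$, and move the line of integration to $\re v=\rho$. The pole at $v=z$ contributes $H(z)e^{z(w-u)}$. On the new line $|H|\le e^{A_V/\rho}$, and the modulus of the kernel has integral at most $\sigma/(\rho-\sigma)\le1$.
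\end{proof}

\subsection{Linear Functionals and Smoothness Classes}

\begin{assumption}[Regularity and Moment Envelope]\label{ass}
Let $s>\max(p,0)+\frac12$ and $R>0$. Let $\mu\colon[1,\infty)\to(0,\infty)$ be continuous and non-decreasing. The function $\ell=\ln(\mu/x_o)$ is eventually positive and regularly varying with index $\alpha\in[0,1)$, that is, $\ell(y\rho)/\ell(\rho)\to y^\alpha$ as $\rho\to\infty$ for every $y>0$.
\end{assumption}

This assumption is in force throughout.

\begin{definition}[Classes of Signals and Errors]
The class $\cF=\cF(s,R,\mu)$ consists of the densities $f$ with
\[
\|f\|_s^2:=\frac1{2\pi}\int(1+t^2)^s|\M_X(\iota t)|^2\dd t\le R^2
\qquad\text{and}\qquad(\E X^\rho)^{1/\rho}\le\mu(\rho)\quad\text{for all }\rho\ge1 .
\]
For $a,\beta>0$ and $r\ge1$, the class $\cG=\cG(a,\beta,r)$ consists of the densities $f_\eps$ with
\[
\E\eps^{2(c-1)}\le r\qquad\text{and}\qquad|\M_\eps(\iota t)|\ge r^{-1}e^{-a|t|^\beta}\quad\text{for all }t\in\R .
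\]
\end{definition}

\begin{example}
The envelope $\mu\equiv B>x_o$ means $X\le B$. Gamma and Weibull signals have envelopes $\mu(\rho)=B\rho^q$. In both cases $\alpha=0$. The envelopes $B\exp(q\rho^\alpha)$ with $0<\alpha<1$ lie between these and lognormal tails. If $r$ is large, lognormal errors belong to $\cG$ with $\beta=2$ and $a=\frac12\operatorname{Var}(\ln\eps)$, and gamma errors of shape at least $\frac12$ belong to $\cG$ with $\beta=1$ and $a=\pi/2$.
\end{example}

Put $\pi_p(z)=(-1)^p\prod_{j=0}^{p-1}(c+j+z)$ for $p\ge0$, $\pi_{-1}(z)=(c-1+z)^{-1}$, and $\Lambda(t)=x_o^{-c-p-\iota t}\pi_p(\iota t)$. Mellin inversion gives $\lambda(f)=\frac1{2\pi}\int\Lambda(t)\M_X(\iota t)\dd t$. We use the smoothed functionals
\[
\lambda_k(Q)=\frac1{2\pi}\int\Lambda(t)\kappa_k(t)\M_Q(\iota t)\dd t,\qquad
\kappa_k(t)=\frac1{\sqrt{\pi k}}\int_{-k}^ke^{-(t-\xi)^2/k}\dd\xi .
\]
The Gaussian tail bound gives
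\begin{equation}\label{eq:kappa}
|\kappa_k(t)-\one_{[-k,k]}(t)|\le e^{-(|t|-k)^2/k}.
\end{equation}
If $\|f\|_s\le R$, the Cauchy--Schwarz inequality yields $|\lambda_k(f)-\lambda(f)|\le\bias_k$, where
\begin{equation}\label{eq:bias}
\bias_k^2:=\frac{R^2}{2\pi}\int\frac{|\Lambda(t)|^2(1-\kappa_k(t))^2}{(1+t^2)^s}\dd t
\ \sim\ \Phi(k):=\frac{R^2x_o^{-2(c+p)}}{\pi\gamma}\,k^{-\gamma}\qquad(k\to\infty)
\end{equation}
and $\gamma=2(s-p)-1$. The equivalence follows from \eqref{eq:kappa} and $|\Lambda(t)|\sim x_o^{-c-p}|t|^p$.

\begin{definition}[Resolution]\label{def:res}
In the \emph{super smooth case} let $k_0=(L/(2a))^{1/\beta}$. In the \emph{fixed band case} let $k_0>0$ be a constant and $\beta=1$. In both cases put
\[
W(t)=\frac L2\Big(1-\Big|\frac t{k_0}\Big|^\beta\Big)_+,\qquad
A=\frac1\pi\int W=\frac{\beta Lk_0}{\pi(\beta+1)},\qquad
\tau(k)=\frac1\pi\int\frac{W(t)}{(k-t)^2}\dd t\quad(k>k_0).
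\]
The function $\tau$ decreases from $\infty$ to $0$. For large $n$, the \emph{resolution} $k_n$ is the unique solution of $\tau(k_n)=\ell(k_n)$.
\end{definition}

The super smooth case gives \eqref{eq:intro}, and it is meant unless we say otherwise. Since $W$ is even,
\[
k^2\tau(k)=\frac1\pi\int_0^{k_0}W(t)\big[(1-t/k)^{-2}+(1+t/k)^{-2}\big]\dd t .
\]
Hence
\begin{equation}\label{eq:tau}
k^2\tau(k)\text{ is non-increasing},\qquad Ak^{-2}\le\tau(k)\le A(k-k_0)^{-2}.
\end{equation}
In particular $(k_n-k_0)^2\ell(k_n)\le A\le k_n^2\ell(k_n)$. For large $n$ this implies
\begin{equation}\label{eq:kn}
k_n\ge L^{1/4},\qquad k_n\le\fC L\ \text{ if }\beta\ge1,\qquad k_n\sim k_0\ \text{ if }\beta<1 .
\end{equation}
We shall also use the dilations $W_\vartheta(t)=\vartheta W(t/\vartheta)$, for which $P[W_\vartheta](z)=\vartheta P[W](z/\vartheta)$.

The proofs make the following interpretation precise. An oscillation of frequency $k>k_0$ at $\ln x_o$ can be hidden from the data only by a perturbation which extends a distance $\tau(k)$ to the right of $\ln x_o$. The envelope leaves room $\ell(k)$. So the frequency $k$ is recoverable as long as $\tau(k)>\ell(k)$.

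\section{Linear Functional Estimation -- Known Error Distribution}\label{sec:known}

\subsection{Stability Inequality}

For given $f$ and $f_\eps$ define the local modulus of continuity
\[
\Delta(k)=\sup\Big\{|\lambda_k(Q)-\lambda_k(f)|:\ Q\ge0,\ \M_Q(0)\le L,\ \|\M_\eps(\M_Q-\M_X)\|\le4L\sqrt{\zeta/n}\Big\}.
\]
The competitors $Q$ are positive measures. They need not be smooth and need not obey the envelope, and this is what makes adaptation possible.

\begin{proposition}[Stability up to the Resolution]\label{prop:stab}
In either case of Definition~\ref{def:res}, suppose that $(\E X^\rho)^{1/\rho}\le\mu(\rho)$ for all $\rho\ge1$ and
\begin{equation}\label{eq:E}
|\M_\eps(\iota t)|\ge r^{-1}n^{-1/2}e^{W(t)}\qquad\text{for }|t|\le k_0 .
\end{equation}
Let $0<\delta\le\frac1{10}$. For large $n$ there is an integer $k\le\bar k$, not depending on $f$ or $f_\eps$, with
\[
\Delta(k)\le e^{-\fc(k\wedge L)}\qquad\text{and}\qquad
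k\ge\begin{cases}(1-6\delta)k_n,&\alpha=0,\\ k_n/100,&\alpha>0.\end{cases}
\]
\end{proposition}

The proof is in Appendix~\ref{app:stab}. In the super smooth case every $f_\eps\in\cG$ satisfies \eqref{eq:E}. In the fixed band case it suffices that $|\M_\eps(\iota t)|\ge1/r$ for $|t|\le k_0$.

\subsection{Minimax Lower Bound}

Knowledge of the error distribution does not improve the order of the resolution.

\begin{theorem}[Lower Bound -- Known Error Distribution]\label{thm:known}
In \textup{(SRI)} let $\E|\ln\eps|<\infty$. In the super smooth case assume $|\E\eps^{\iota t}|\le\fC e^{-a|t|^\beta}$ for all $t$. In the fixed band case assume $\E\eps^{\iota t}=0$ for $|t|>k_0$. Then for large $n=N$,
\[
\inf_{\check\lambda}\sup_{f\in\cF}\E|\check\lambda-\lambda(f)|^2\ge\fc\,\Phi(k_n),
\]
where the infimum is over all estimators.
\end{theorem}

The proof is in Appendix~\ref{app:known}.

\section{Linear Functional Estimation -- Unknown Error Distribution}\label{sec:unknown}

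\subsection{Data-Driven Selection and Oracle-type Inequality}

We select the highest frequency at which all positive measures that fit the data give nearly the same answer. Let
\[
\widehat{\mathcal C}=\Big\{Q\ge0:\ \M_Q(0)<L,\ \|\Mh_Y-\Mh_\eps\M_Q\|<\sqrt{\zeta/n}\Big\},\qquad
\widehat I_k=\{\lambda_k(Q):Q\in\widehat{\mathcal C}\}.
\]
The set $\widehat{\mathcal C}$ is convex, so $\widehat I_k$ is an interval whose endpoints are the values of two convex programs. With $\tol_k=\exp(-(k\wedge L)/\ln L)$ define
\[
\hat k=\max\{k\in\mathbb N:\ k\le\bar k,\ |\widehat I_k|\le\tol_k\}.
\]
The estimator $\widehat\lambda$ is the midpoint of $\widehat I_{\hat k}$, projected onto $[-L,L]$. If $\widehat{\mathcal C}$ is empty or no $k$ qualifies, we leave $\hat k$ undefined and put $\widehat\lambda=0$. Apart from the data, only $c$, $p$ and $x_o$ enter.

The set $\widehat{\mathcal C}$ is open, and $\lambda_k$ is continuous, for weak convergence of $x^{c-1}Q(\mathrm dx)$. The endpoints of $\widehat I_k$ can therefore be computed over a fixed countable dense set, and $\widehat\lambda$ is measurable.

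\begin{lemma}[Oracle-type Inequality]\label{lem:oracle}
In either regime let $\E X^{2(c-1)}\vee\E\eps^{2(c-1)}\le r$ with $1\le r<L^2$, and let $|\lambda(f)|\le L$. There is an event $\Omega$ with $\mathbb P(\Omega^C)\le6r^2\bar k/\zeta$ on which $f\in\widehat{\mathcal C}$, and on which $\hat k\ge k$ for every integer $k\le\bar k$ with $2\Delta(k)\le\tol_k$. For every such $k$,
\[
\E|\widehat\lambda-\lambda(f)|^2\le\Big(\sup_{j\ge k}|\lambda_j(f)-\lambda(f)|+\tol_k\Big)^2+24r^2L^2\bar k/\zeta .
\]
\end{lemma}

\begin{proof}
Let $\Omega$ be the event that $\|\Mh_Y-\Mh_\eps\M_X\|$ and $\|\Mh_\eps-\M_\eps\|$ are both less than $\sqrt{\zeta/n}$. At each point $\iota t$ these two differences are centred, with variances at most $2r^2/n$ and $r/n$. Markov's inequality gives the bound on $\mathbb P(\Omega^C)$.

On $\Omega$ we have $f\in\widehat{\mathcal C}$, and every $Q\in\widehat{\mathcal C}$ satisfies
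\[
\|\M_\eps(\M_Q-\M_X)\|\le\|\Mh_\eps(\M_Q-\M_X)\|+2L\|\Mh_\eps-\M_\eps\|\le4L\sqrt{\zeta/n}.
\]
Thus $|\widehat I_k|\le2\Delta(k)\le\tol_k$ and $\hat k\ge k$. Since $\lambda_{\hat k}(f)\in\widehat I_{\hat k}$,
\begin{equation}\label{eq:onOmega}
|\widehat\lambda-\lambda(f)|\le|\lambda_{\hat k}(f)-\lambda(f)|+\tol_{\hat k}.
\end{equation}
Off $\Omega$ the error is at most $2L$.
\end{proof}

\subsection{The Exact Minimax Risk}

The matching lower bound rests on the next proposition, which is proved in Appendix~\ref{app:pairs}.

\begin{proposition}[Indistinguishable Pairs]\label{prop:pairs}
There is $r_0=r_0(c,a,\beta,\alpha)$ such that the following holds in \textup{(SRII)} for $r\ge r_0$ and $0<\delta\le\frac1{10}$. For large $n$ there are pairs $(f_+,g_+)$ and $(f_-,g_-)$ in $\cF\times\cG$ such that the total variation distance between the two laws of the data tends to zero, and
\[
\tfrac14|\lambda(f_+)-\lambda(f_-)|^2\ge(1-5\delta)\,\Phi(C_1k_n).
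\]
Here $C_1$ is a constant, and $C_1=(1+\delta)^3$ if $\alpha=0$.
\end{proposition}

\begin{theorem}[Exact Minimax Risk and Adaptation]\label{thm:main}
In \textup{(SRII)} grant Assumption~\ref{ass} and let $a,\beta>0$ and $r\ge r_0$. If $\alpha=0$, then as $N\wedge M\to\infty$,
\[
\inf_{\check\lambda}\sup_{(f,f_\eps)\in\cF\times\cG}\E|\check\lambda-\lambda(f)|^2
\ \sim\ \sup_{(f,f_\eps)\in\cF\times\cG}\E|\widehat\lambda-\lambda(f)|^2
\ \sim\ \frac{R^2x_o^{-2(c+p)}}{\pi\gamma}\,k_n^{-\gamma}.
\]
If $0<\alpha<1$, the three quantities are of the same order. The upper bounds for $\widehat\lambda$ hold for all $r\ge1$, and also in \textup{(SRI)}.
\end{theorem}

\begin{proof}
On $\cF$ both $|\lambda(f)|$ and $\E X^{2(c-1)}$ are bounded, so Lemma~\ref{lem:oracle} applies for large $n$, possibly with a larger $r$. The integer $k$ of Proposition~\ref{prop:stab} satisfies $2\Delta(k)\le\tol_k$ for large $n$. By \eqref{eq:kn}, $\tol_k$ and $L^2\bar k/\zeta$ decay faster than every power of $L$, whereas $\Phi(k_n)\ge L^{-\fC}$. By \eqref{eq:bias} the maximal risk of $\widehat\lambda$ is therefore at most $(1+o(1))\Phi(k)$.

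For any estimator and any two laws $\mathbb P_\pm$ of the data,
\begin{equation}\label{eq:lecam}
\max_\pm\E_\pm|\check\lambda-\lambda(f_\pm)|^2\ge\tfrac14|\lambda(f_+)-\lambda(f_-)|^2\big(1-\operatorname{TV}(\mathbb P_+,\mathbb P_-)\big).
\end{equation}
So Proposition~\ref{prop:pairs} gives the lower bound. For $\alpha=0$ let $\delta\to0$ in both bounds.
\end{proof}

\begin{illustration}[Rates of Convergence]
Table~\ref{tab} lists the resolution and the order of the minimax risk. In every row the bound \eqref{eq:classical} is of order $L^{-\gamma/\beta}$. For $\beta=1$, two integrations by parts give
\[
\tau(k)=-\frac a\pi\ln\Big(1-\frac{k_0^2}{k^2}\Big),
\]
which yields rows (2) and (3). Row (1) is part of \eqref{eq:kn}. Rows (4)--(6) follow from \eqref{eq:tau}, which shows that $k_n^2\ell(k_n)\asymp A$ if $k_n\ge2k_0$, and $k_n^2\ell(k_n)\sim A$ if $k_n/k_0\to\infty$.
\end{illustration}

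\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{2}
\begin{tabular}{ccccc}
\toprule
&Error&$\mu(\rho)$&$k_n$&Order of the minimax risk\\
\midrule
(1)&$\beta<1$&any&$\sim k_0$&$L^{-\gamma/\beta}$\\
(2)&$\beta=1$&$B$&$\sim k_0\big(1-(x_o/B)^{\pi/a}\big)^{-1/2}$&$L^{-\gamma}$\\
(3)&$\beta=1$&unbounded&$\sim k_0$&$L^{-\gamma}$\\
\midrule
(4)&$\beta>1$&$B$&$\sim\big(A/\ln(B/x_o)\big)^{1/2}$&$L^{-\frac{\gamma(\beta+1)}{2\beta}}$\\
(5)&$\beta>1$&$B\rho^q$&$\sim\Big(\dfrac{2\beta A}{q(\beta+1)\ln L}\Big)^{1/2}$&$L^{-\frac{\gamma(\beta+1)}{2\beta}}(\ln L)^{\gamma/2}$\\
(6)&$\beta>1$&$Be^{q\rho^\alpha}$&$\asymp k_0\vee A^{1/(2+\alpha)}$&$L^{-\frac\gamma\beta\left(1\vee\frac{\beta+1}{2+\alpha}\right)}$\\
\bottomrule
\end{tabular}
\caption{Resolution and minimax risk, with $L=\ln(N\wedge M)$ and $q>0$.}\label{tab}
\end{table}

\begin{corollary}[Arbitrary Error Distributions]
Let $\mu\equiv B>x_o$. In either regime, every fixed error distribution with $\E\eps^{2(c-1)}<\infty$ satisfies
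\[
\sup_{f\in\cF}\E|\widehat\lambda-\lambda(f)|^2=O(L^{-\gamma/2}).
\]
For $c=1$ the moment condition is void, and there are error distributions for which no estimator has a smaller order.
\end{corollary}

\begin{proof}
The function $t\mapsto\M_\eps(\iota t)$ is continuous and positive at $0$. Hence \eqref{eq:E} holds in the fixed band case for some $k_0$ and $r$, and there $k_n\asymp\sqrt L$. Now argue as in the proof of Theorem~\ref{thm:main}. For the last claim apply Theorem~\ref{thm:known} to an error whose logarithm has a density proportional to $(\sin w/w)^4$.
\end{proof}

\begin{corollary}[Adaptive Confidence Intervals]
Given $s$ and $R$, let $\widehat J$ be the closed interval with centre $\widehat\lambda$ and radius $\bias_{\hat k}+\tol_{\hat k}$. Put $\widehat J=\R$ if $\hat k$ is undefined.
\begin{enumerate}
\item[(i)] The probability that $\lambda(f)\in\widehat J$ tends to one, uniformly over all signals and errors with $\|f\|_s\le R$ and $\E X^{2(c-1)}\vee\E\eps^{2(c-1)}\le r$.
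\item[(ii)] If $\alpha=0$, then $|\widehat J|\le(2+o(1))\Phi(k_n)^{1/2}$ with probability tending to one, uniformly on $\cF\times\cG$. In \textup{(SRII)} with $r\ge r_0$, no interval whose coverage tends to one uniformly on $\cF\times\cG$ has this property with a constant smaller than $2$.
\end{enumerate}
\end{corollary}

\begin{proof}
Inequality \eqref{eq:onOmega} holds on $\Omega$ whenever $\hat k$ is defined, which gives (i). The bound on the length follows from Lemma~\ref{lem:oracle}, Proposition~\ref{prop:stab} and \eqref{eq:bias}. Under either pair of Proposition~\ref{prop:pairs}, a competing interval contains both $\lambda(f_+)$ and $\lambda(f_-)$ with probability tending to one.
\end{proof}

\begin{example}[Gamma Signal and Lognormal Error]
This is the exponentially smooth model simulated by \citet{JS}. The transform $\M_X$ decays at an exponential rate, so their oracle bound is at least $\exp(-\fC\sqrt L)$ for $N=M$. Here $k_n\asymp L^{3/4}(\ln L)^{-1/2}$ by row (5), and $\sup_{j\ge k}|\lambda_j(f)-\lambda(f)|\le\fC e^{-\fc k}$ by \eqref{eq:kappa}. Lemma~\ref{lem:oracle} and Proposition~\ref{prop:stab} give, for large $n$,
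\[
\E|\widehat\lambda-\lambda(f)|^2\le\exp\big(-\fc L^{3/4}(\ln L)^{-3/2}\big).
\]
\end{example}

\begin{remark}[Scope]\mbox{}
\begin{itemize}
\item Step I of Appendix~\ref{app:stab} does not use the envelope. If only $\|f\|_s\le R$ and $\E X^{2(c-1)}\le r$ hold, the risk of $\widehat\lambda$ on $\cG$ is still at most $(1+o(1))\Phi(k_0)$.
\item Take $c=1$ and $p=0$, and pass to $\ln(B/X)$. Theorems~\ref{thm:known} and~\ref{thm:main} then concern additive Gaussian deconvolution of a non-negative variable. At an interior point the minimax mean squared error over a Sobolev ball is of order $(\ln n)^{-3(2s-1)/4}$, instead of $(\ln n)^{-(2s-1)/2}$ on the whole line.
\item The exact constant refers to the class $\cG$, whose least favourable members have power tails. For one fixed error such as the lognormal, and for $\alpha>0$, we determine only the order. The optimality statements are asymptotic, and we make no claim about numerical performance.
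\end{itemize}
\end{remark}

\appendix

\section{Proofs of Section \ref{sec:known}}

Replacing $X$ by $X/x_o$ multiplies $R$ by $x_o^{1-c}$ and $\lambda$ by $x_o^{p+1}$. It leaves $\ell$ unchanged and alters the constraints in $\Delta$ by constant factors, which play no role below. We therefore take $x_o=1$. Throughout, $n$ is large.

We work on the scale $w=\ln x$. A measure $Q$ is represented by the image of $x^{c-1}Q(\mathrm dx)$, again denoted by $Q$. A density $f$ is thus represented by $F(w)=e^{cw}f(e^w)$. The Mellin transform becomes
\[
\wt F(z)=\int e^{zw}F(\mathrm dw),
\]
and multiplicative convolution becomes ordinary convolution. Ratios of densities are unchanged, and $\|\cdot\|_s$ is the usual Sobolev norm. A function $F\ge0$ represents a probability density if and only if $\wt F(1-c)=1$. Finally,
\begin{equation}\label{eq:lamw}
\lambda(F)=\big(\pi_p(-\partial)F\big)(0)\quad(p\ge0),\qquad
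\lambda(F)=\int_0^\infty e^{-(c-1)w}F(w)\dd w\quad(p=-1).
\end{equation}

\subsection{Proof of Proposition \ref{prop:stab}}\label{app:stab}

Let $Q$ be admissible in the definition of $\Delta$ and put $\nu=Q-F$. Both $Q$ and $F$ have mass at most $\fC L$. By \eqref{eq:E} and $k_0\le\bar k$,
\begin{equation}\label{eq:nu}
\int_{-k_0}^{k_0}e^{2W(t)}|\wt\nu(\iota t)|^2\dd t\le\fC L^2\zeta=e^{o(L)}.
\end{equation}
If $\alpha=0$ put $k_*=(1-2\delta)k_n$. If $\alpha>0$ take $\delta=\frac1{10}$ and put $k_*=k_n/50$. Both choices of $k$ below satisfy the bounds on $k$ claimed in the proposition.

\medskip\noindent\textbf{Step I: The observed band.}
Suppose that $k_*<(1+\delta)k_0$. By \eqref{eq:kn} this covers $\beta<1$ and excludes the fixed band case. Take $k=\lfloor(1-\delta)k_0\rfloor$. On $|t|\le(1-\delta/2)k_0$ we have $W\ge\fc L$. By \eqref{eq:nu} and the Cauchy--Schwarz inequality, this range contributes at most $e^{-\fc L}$ to $|\lambda_k(\nu)|$. The remaining range contributes at most $e^{-\fc k}$, by \eqref{eq:kappa} and $|\wt\nu(\iota t)|\le\fC L$. This proves the claim in the present case.

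From now on $k_*\ge(1+\delta)k_0$. Then $\beta\ge1$, so $W$ is concave on $[-k_0,k_0]$. Put
\[
k=\lfloor(1-3\delta)k_*\rfloor,\qquad u=\tau(k_*),\qquad \rho=k_*/\delta .
\]
From \eqref{eq:tau} we obtain
\begin{equation}\label{eq:rel}
u\ge(k_n/k_*)^2\ell(k_n)\ge\fc,\qquad A\le k_*^2u\le\fC A,\qquad k_0u\le k_*u\le\fC L .
\end{equation}
The envelope gives $\ln\wt F(4\rho)\le(4\rho+c-1)\ell(4\rho+c-1)\le(1+o(1))4\rho\,\ell(k_n)$. The second inequality uses slow variation if $\alpha=0$, and $4\rho=\frac45k_n$ if $\alpha>0$. With \eqref{eq:rel} this yields
\begin{equation}\label{eq:mom}
\wt F(4\rho)\le e^{4\rho(1-2\delta)u}.
\end{equation}
Since $k\ge\fc L^{1/4}$, powers of $L$ are absorbed by factors $e^{-\fc k}$.

\medskip\noindent\textbf{Step II: A band-limited square root.}
Fix $|\xi|\le k$ and let $\phi(w)=e^{\iota\xi w/2-kw^2/8}$. Our aim is to bound $\int\phi^2\dd\nu$. Put $\vartheta=(1-\delta)/2$, $V=W_\vartheta$ and $\sigma=\delta_0k/u$, where $\delta_0>0$ is a small constant. We claim that
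\begin{equation}\label{eq:PV}
P[V](\sigma+\iota t)\ge(1+\delta/2)\,\sigma u\qquad\text{for }|t|\le(1-2\delta)k_*/2 .
\end{equation}
Indeed, such $t$ satisfy $|t|/\vartheta\le t':=k_*/(1+\delta)$. The left-hand side is even and decreases in $|t|$, because $V$ is a mixture of indicators of symmetric intervals. It is therefore at least
\[
\frac\sigma\pi\int\frac{W(y)}{(\sigma/\vartheta)^2+(t'-y)^2}\dd y .
\]
For $|y|\le k_0$ we have $0\le t'-y\le(1-\delta/2.2)(k_*-y)$ and $k_*-y\ge\delta k_*/1.1$. For small $\delta_0$ the denominator is thus at most $(1-\delta/2)(k_*-y)^2$. This proves \eqref{eq:PV}.

With $\chi(t)=\sqrt{2/(\pi k)}\,\exp\big(2(\sigma+\iota t-\iota\xi/2)^2/k\big)$ we have $\phi(w)=\int\chi(t)e^{(\sigma+\iota t)w}\dd t$. Take $K_z$ from Lemma~\ref{lem:carleman} and define
\[
K(w)=\int\chi(t)K_{\sigma+\iota t}(w)\dd t .
\]
The function $e^{-2\sigma^2/k}|\chi|$ is a Gaussian density centred at $\xi/2$. Its mass outside the range in \eqref{eq:PV} is at most $e^{-\delta^2k/2}$. For small $\delta_0$, therefore, $\rho\ge2\sigma$ and
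\[
\int|\chi(t)|e^{\sigma u-P[V](\sigma+\iota t)}\dd t
\le e^{2\delta_0^2k/u^2}\big(e^{-\delta\delta_0k/2}+e^{\delta_0k-\delta^2k/2}\big)\le e^{-\fc k}.
\]
As $A_V\le A$, Lemma~\ref{lem:carleman} gives
\begin{equation}\label{eq:K}
|K(w)-\phi(w)|\le e^{-\fc k}\big(1+\one_{\{w>u\}}e^{A/\rho+\rho(w-u)}\big).
\end{equation}
We write $h^\sharp$ for the function in a representation $h(w)=\int h^\sharp(y)e^{\iota yw}\dd y$. Since $P_z\le1/(\pi\sigma)\le\fC L$, the same integral bound shows that
\begin{equation}\label{eq:Ksharp}
|K^\sharp|\le e^V\one_{[-\vartheta k_0,\vartheta k_0]}.
\end{equation}

\medskip\noindent\textbf{Step III: A band-limited switch.}
The function $\varsigma(y)=\frac2\pi\int_0^y(1-\cos x)x^{-2}\dd x$ is entire of exponential type $1$. On $\R$ it is odd and increases from $-1$ to $1$, and $\fc(y\wedge1)\le\varsigma(y)\le y/\pi$ for $y\ge0$. Put $\delta_1=\delta/(20\beta)$ and $u'=(1-\delta)u$. With the Chebyshev polynomial $T_m$ of degree $m=\lfloor\delta_1L\rfloor$ define
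\[
\Theta(w)=T_m\big(1+\varsigma(k_0(w-u')/L)\big).
\]
Then $\Theta$ has exponential type at most $\delta_1k_0$. Moreover $|\Theta|\le4^m\le e^{2\delta_1L}$ on $\R$, and $|\Theta|\le1$ on $(-\infty,u']$. For $0\le x\le1$ one has $\frac12e^{m\sqrt x}\le T_m(1+x)\le e^{m\sqrt{2x}}$. Together with $Lk_0/(2\pi)\le A\le Lk_0/\pi$ and \eqref{eq:rel}, this gives
\begin{align}
\Theta(w)&\le e^{2\sqrt{A(w-u')}}\le e^{A/\rho+\rho(w-u')}&&\text{for }w\ge u',\label{eq:Thup}\\
\Theta(w)&\ge\tfrac12e^{\fc\sqrt{Lk_0u}}\ge e^{\fc k}&&\text{for }w\ge u.\label{eq:Thlow}
\end{align}

\medskip\noindent\textbf{Step IV: Squares are determined by the observed band.}
We show that
\begin{equation}\label{eq:tests}
\Big|\int K^2\dd\nu\Big|+\Big|\int|K|^2\Theta^2\dd\nu\Big|\le e^{-\delta L/5}.
\end{equation}
Let $h=|K|^2$. By concavity, $V(y)+V(t-y)\le2V(t/2)=W_{1-\delta}(t)$ whenever $y$ and $t-y$ lie in the support of $V$. So \eqref{eq:Ksharp} shows that $|h^\sharp|\le k_0e^{W_{1-\delta}}$, and that $h^\sharp$ is supported in $|t|\le(1-\delta)k_0$. On this interval, concavity also gives
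\[
W\ge W_{1-\delta}+\delta W(0)=W_{1-\delta}+\delta L/2 .
\]
Split the interval into $O(1)$ pieces $J$ of length at most $\delta_1k_0$, and define $h_J$ by $h_J^\sharp=h^\sharp\one_J$. By the Paley--Wiener theorem, $(h_J\Theta^2)^\sharp$ is supported in the $2\delta_1k_0$-neighbourhood $J^*\subset[-k_0,k_0]$ of $J$. By Plancherel's identity its $L^2$-norm is at most $e^{4\delta_1L}\|h_J^\sharp\|_{L^2}$. The Lipschitz constant of $W$ is $\beta L/(2k_0)$, so
\[
\min_{J^*}W\ge\sup_JW_{1-\delta}+\frac{\delta L}2-\frac{3\delta L}{40}.
\]
Using \eqref{eq:nu} and $4\delta_1\le\delta/5$, we get
\[
\Big|\int h_J\Theta^2\dd\nu\Big|=\Big|\int_{J^*}(h_J\Theta^2)^\sharp(y)\,\wt\nu(\iota y)\dd y\Big|
\le\exp\Big(\Big(\frac15-\frac12+\frac3{40}+o(1)\Big)\delta L\Big).
\]
Now sum over $J$. The same argument applies to $h=K^2$ with $\Theta$ replaced by $1$, and \eqref{eq:tests} follows.

\medskip\noindent\textbf{Step V: Positivity.}
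By \eqref{eq:K}, we have $|K|\le2$ on $(-\infty,u']$ and $|K(w)|\le3e^{A/\rho+\rho(w-u')}$ for $w\ge u'$. From \eqref{eq:Thup}, \eqref{eq:mom} and $A\le k_*^2u$ we obtain
\[
\int|K|^2\Theta^2\dd F\le\fC L+9e^{4A/\rho-4\rho u'}\wt F(4\rho)\le\fC L+9e^{-4(1-\delta)k_*u}\le\fC L .
\]
By \eqref{eq:tests} the same bound holds for $Q$. Both measures are positive, so \eqref{eq:Thlow} implies
\[
\int_{(u,\infty)}|K|^2\dd(Q+F)\le e^{-\fc k}.
\]
On $(u,\infty)$ we also have $|\phi|^2\le e^{-ku^2/4}$. Using \eqref{eq:K}, \eqref{eq:tests} and $k\le\fC L$, we conclude that
\begin{equation}\label{eq:packet}
\Big|\int\phi^2\dd\nu\Big|\le\Big|\int K^2\dd\nu\Big|+\int_{(-\infty,u]}|K^2-\phi^2|\dd|\nu|+\int_{(u,\infty)}\big(|K|^2+|\phi|^2\big)\dd|\nu|\le e^{-\fc k}.
\end{equation}

\medskip\noindent\textbf{Step VI: Conclusion.}
About $F$ and $Q$ we used only positivity, the mass bound, \eqref{eq:nu} and \eqref{eq:mom}. All of these persist if both measures are shifted to the left. Hence \eqref{eq:packet} shows that
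\[
g(y):=\frac1{2\pi}\int\kappa_k(t)\wt\nu(\iota t)e^{-\iota ty}\dd t
=\frac1{2\pi}\int_{-k}^k\!\int e^{\iota\xi(w-y)-k(w-y)^2/4}\,\nu(\mathrm dw)\dd\xi
\]
satisfies $\sup_{y\ge0}|g(y)|\le e^{-\fc k}$. Moreover $\lambda_k(\nu)=\lambda(g)$ in the sense of \eqref{eq:lamw}. This settles $p=-1$. For $p\ge0$ we have $\|g^{(p+1)}\|_\infty\le\fC Lk^{p+2}$. The Landau--Kolmogorov inequality on $[0,\infty)$,
\[
\|g^{(j)}\|_\infty\le\fC\|g\|_\infty^{1-j/(p+1)}\|g^{(p+1)}\|_\infty^{j/(p+1)}\qquad(0\le j\le p),
\]
then gives $|\lambda_k(\nu)|\le e^{-\fc k}$.\qed

\subsection{Proof of Theorem \ref{thm:known}}\label{app:known}

The following construction serves both lower bounds. If $\beta<1$, we first replace $\ell$ by $\ell\wedge1$. This shrinks $\cF$ and keeps $k_n\sim k_0$, so it suffices to treat the smaller class. By \eqref{eq:kn} we may thus assume $\ell(k_n)\le L^{\alpha+o(1)}$ in all cases. Put $b=8c$ and let $\mathcal S=\{z=\sigma+\iota t:|\sigma|\le2b\}$.

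\begin{lemma}[A Hidden Perturbation]\label{lem:hidden}
Let $0<\delta\le\frac1{10}$ and $\vartheta>1$. There is a constant $C_1$, equal to $(1+\delta)^2\vartheta$ if $\alpha=0$, with the following property. For $k=C_1k_n$ there are real functions $F_*$ and $d=d_\eta$, where $\eta\in[0,1/k]^2$, such that uniformly in $\eta$:
\begin{enumerate}
\item[(a)] $F_\pm=F_*\pm d$ represent densities $f_\pm\in\cF$, and $|\lambda(d)|^2\ge(1-4\delta)\Phi(k)$.
\item[(b)] $F_*\ge F_0/2$ for a fixed non-zero function $F_0\ge0$, and $\int(1+|w|)e^{(1-c)w}|d(w)|\dd w\le\fC$.
\item[(c)] Each of $U=\wt d$ and $U=\wt d/\wt F_*$ extends analytically to $\mathcal S$ and vanishes at $1-c$. It equals $1-\eta_1+\eta_2z/k$ times a function not depending on $\eta$, and
\[
|U(z)|\le\Gamma(1+|t|)^{-2}e^{-P[W_\vartheta](z+3b)}\quad\text{on }\mathcal S,\qquad\text{where } k^2\le\Gamma\le\exp(L^{\alpha+o(1)}).
\]
\end{enumerate}
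\end{lemma}

\begin{proof}
\textbf{Step I: Parameters.}
Fix an integer $m>s+1$ and a number $w_0>0$ with $2w_0<\sup\ell$, and put $\bar\ell=\ell\vee w_0$. Since $\alpha<1$, Potter's bounds \citep[Theorem 1.5.6]{BGT} give a constant $C_\ell$ with
\begin{equation}\label{eq:potter}
\bar\ell(\rho')/\rho'\le C_\ell\,\bar\ell(\rho)/\rho\qquad\text{for }1\le\rho\le\rho'.
\end{equation}
Let $\delta_2=\delta^2/9$ and $\delta_3=4\delta_2/C_\ell$. If $\alpha>0$, take $C_1=\max\{(1+\delta)^2\vartheta,1/\delta_3\}$. Put
\[
u=\frac{\ell(k_n)}{1+\delta},\qquad u_1=\frac u{1+\delta},\qquad k_1=\frac k{1+\delta},\qquad\omega^2=\frac ku .
\]
Then $\omega\to\infty$, $\omega^2\le\fC k$, and
\begin{equation}\label{eq:room}
w_0\le u\le(1+\delta/2)u\le\ell(\delta_3k).
\end{equation}
The last inequality uses slow variation if $\alpha=0$, and $\delta_3k\ge k_n$ otherwise. Let $H=H_{W_\vartheta}$. As $k_1/\vartheta\ge(1+\delta)k_n$, \eqref{eq:tau} yields
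\begin{equation}\label{eq:Hbound}
\ln|H(\sigma+\iota t)|\le\sigma\tau(k_1/\vartheta)\le\sigma u_1\qquad\text{for }\sigma\ge0,\ |t|\ge k_1 .
\end{equation}

We have $\frac1{2\pi}\int_{|t|>1}|t|^{2p-2s}\dd t=1/(\pi\gamma)$. By approximating the case of equality in the Cauchy--Schwarz inequality, we find a real Schwartz function $\psi$ with the following properties. Its Fourier transform has compact support in $\{|t|>1\}$, and
\begin{equation}\label{eq:psi}
\frac1{2\pi}\int|t|^{2s+2}|\wt\psi(\iota t)|^2\dd t=(1-\delta)^2R^2,\qquad
|\psi^{(p+1)}(0)|^2\ge(1-3\delta)\frac{R^2}{\pi\gamma}.
\end{equation}

\medskip\noindent\textbf{Step II: Confinement to a half-line.}
Let $\psi_0(w)=\psi(kw)e^{-\omega^2w^2/4}$. Its transform is a mixture of Gaussians with centres in a set $\Sigma=\{k\le|t|\le\fC k\}$. Hence it is entire, and
\[
|\wt\psi_0(\sigma+\iota t)|\le\fC\exp\big((\sigma^2-\operatorname{dist}(t,\Sigma)^2)/\omega^2\big).
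\]
Define the real function
\[
\Psi(y)=\frac1{2\pi}\int_{|t|\ge k_1}H(\iota t)\wt\psi_0(\iota t)e^{-\iota ty}\dd t ,
\]
which has $\|\Psi\|_{L^2}\le\fC$. For $y>u$ move both rays of integration to the line with real part $\sigma=\delta k/4$. We use \eqref{eq:Hbound}, $u-u_1\ge\delta u/1.1$ and $k-k_1\ge\delta k/1.1$. The vertical and the horizontal parts of the new contour contribute at most
\[
\fC k\,e^{(\frac1{16}-\frac1{4.4})\delta^2ku}\,e^{-\sigma(y-u)}
\qquad\text{and}\qquad
\frac{\fC}{y-u_1}\,e^{(\frac1{16}-\frac1{1.21})\delta^2ku},
\]
respectively. So $\Psi_+=\Psi\one_{(u,\infty)}$ satisfies $\|\Psi_+\|_{L^2}\le e^{-\delta^2ku/7}$.

Put $\Psi_-=\Psi-\Psi_+$ and define the real function $\psi_1\in L^2$ by $\wt\psi_1=\wt\Psi_-/H$. On the right half-plane $1/H$ is analytic and bounded by $1$. By the Paley--Wiener theorem, $\psi_1$ is therefore supported in $(-\infty,u]$. On the imaginary axis $\wt\psi_0-\wt\psi_1=\wt\psi_0\one_{\{|t|<k_1\}}+\wt\Psi_+/H$. Together with the Cauchy--Schwarz inequality for $\wt\Psi_-$, this gives
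\begin{equation}\label{eq:psi1}
\|\psi_1-\psi_0\|_{L^2}\le2e^{-\delta^2ku/7},\qquad
|\wt\psi_1(z)|\le\fC e^{u\re z-P[W_\vartheta](z)}\quad\text{for }\re z\ge1 .
\end{equation}

\medskip\noindent\textbf{Step III: The perturbation.}
Let $\varphi$ be a smooth probability density on $\R$ supported in $[-1,0]$, and let $\varphi_k=k^2\varphi(k^2\,\cdot)$. Define
\[
d=k^{1/2-s}\Big(1-\eta_1-\frac{\eta_2\partial}k\Big)\frac{c-1-\partial}k\,\big[\varphi_k*(e^{3b\,\cdot}\psi_1)\big].
\]
This function is supported in $(-\infty,u]$, and
\[
\wt d(z)=k^{-1/2-s}(1-\eta_1+\eta_2z/k)(z+c-1)\,\wt\varphi(z/k^2)\,\wt\psi_1(z+3b).
\]
By \eqref{eq:psi1} and the rapid decay of $\wt\varphi$,
\begin{equation}\label{eq:dtilde}
|\wt d(z)|\le k^{\fC}e^{\fC u}(1+|t|)^{-m-2}e^{-P[W_\vartheta](z+3b)}\qquad\text{on }\mathcal S.
\end{equation}

Define $d'_0$ like $d$ with $\psi_0$ in place of $\psi_1$, and write $D_0=d'_0$ and $D_1=d-D_0$. For $0\le j\le m$, direct differentiation and \eqref{eq:psi1} give
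\[
|D_0^{(j)}(w)|\le\fC k^{j+1/2-s}e^{-\omega^2w^2/8}\quad(w\in\R),\qquad
|D_1^{(j)}(w)|\le e^{-\delta^2ku/8}e^{3b(w-u)}\quad(w\le u).
\]
On $(u,\infty)$ we have $D_1=-D_0$. Since $\omega^2u^2=ku$, it follows that $\|D_1\|_s+|\lambda(D_1)|\le e^{-\fc k}$. Furthermore $k^{s-1/2}D_0(\cdot/k)\to-\psi'$ in the Schwartz space. By \eqref{eq:lamw} and \eqref{eq:psi}, therefore,
\begin{equation}\label{eq:dnorm}
\|d\|_s\to(1-\delta)R,\qquad|\lambda(d)|^2\ge(1-4\delta)\Phi(k).
\end{equation}
As $s>\frac12$, the bounds for $j=0$ also give
\begin{equation}\label{eq:dpoint}
|d(w)|\le o(1)e^{cw}\quad(w\le w_0/2),\qquad|d(w)|\le e^{-\delta_2\omega^2w^2}\quad(w_0/2\le w\le u).
\end{equation}

\medskip\noindent\textbf{Step IV: The densities.}
For a constant $\theta\in(0,1]$, let $F_0$ represent the law under which $w_0-\ln X$ is gamma distributed with shape $m$ and rate $\theta$. Then
\[
\wt F_0(z)=e^{w_0(z+c-1)}\Big(\frac\theta{\theta+z+c-1}\Big)^m,\qquad F_0(w)\ge\fc\,e^{cw}\quad\text{for }w\le w_0/2 .
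\]
By dominated convergence, $\|F_0\|_s\le\delta R/2$ if $\theta$ is small.

Let $F_1$ be $e^{-\delta_2\omega^2w^2}$ times a smooth cut-off with values in $[0,1]$ and with derivatives bounded uniformly in $n$. The cut-off equals $1$ on $[w_0/2,u]$ and is supported in $[w_0/4,(1+\delta/2)u]$. The derivatives of $F_1$ up to order $m$ are at most $\fC e^{-\delta_2\omega^2w^2/2}$. Hence $\|F_1\|_s\to0$, and $|\wt F_1(z)|\le o(1)(1+|t|)^{-m}$ on $\mathcal S$. Put
\[
F_*=\big(1-\wt F_1(1-c)\big)F_0+F_1 .
\]
By \eqref{eq:dpoint} we have $|d|\le F_*$, and (b) follows. Since $\wt d(1-c)=0$, the functions $F_\pm$ represent probability densities. By \eqref{eq:dnorm}, $\|F_\pm\|_s\le R$.

The function $1/\wt F_0$ is entire and $O((1+|t|)^m)$ on $\mathcal S$. Consequently
\[
\frac1{\wt F_*}=\frac{1/\wt F_0}{1-\wt F_1(1-c)+\wt F_1/\wt F_0}
\]
is analytic and $O((1+|t|)^m)$ on $\mathcal S$. Now (c) follows from \eqref{eq:dtilde}, with $\Gamma=k^{\fC}e^{\fC u}$.

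\medskip\noindent\textbf{Step V: The envelope.}
By \eqref{eq:room}, $\ln X\le\ell(\delta_3k)$ almost surely under $f_\pm$. This gives the moment bound for $\rho\ge\delta_3k$. For $1\le\rho\le\delta_3k$, \eqref{eq:potter} and \eqref{eq:room} yield
\[
\frac\rho{4\delta_2\omega^2}=\frac{\rho u}{C_\ell\delta_3k}\le\bar\ell(\rho).
\]
Since $F_\pm\le2F_0+2F_1$, we obtain
\[
\E_\pm X^\rho=\wt F_\pm(\rho+1-c)\le2\theta^me^{\rho w_0}+\frac{\fC}{\omega}e^{\rho^2/(4\delta_2\omega^2)}\le(2\theta^m+o(1))e^{\rho\bar\ell(\rho)}.
\]
The function $\rho(\bar\ell(\rho)-\ell(\rho))$ is bounded, because it vanishes for large $\rho$. For a small enough constant $\theta$, the right-hand side is thus at most $e^{\rho\ell(\rho)}=\mu(\rho)^\rho$. This completes (a).
\end{proof}

In the super smooth case, $W_\vartheta/L$ is a fixed, bounded and uniformly continuous function of $t/k_0$, and $k_0\to\infty$. Moreover $a|t|^\beta+W_\vartheta(t)$ is an affine function of $|t|^\beta$ for $|t|\le\vartheta k_0$. Hence, uniformly on $\mathcal S$,
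\begin{equation}\label{eq:fill}
P[W_\vartheta](z+3b)=W_\vartheta(t)+o(L),\qquad a|t|^\beta+W_\vartheta(t)\ge\tfrac12(\vartheta\wedge\vartheta^\beta)L .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:known}]
Apply Lemma~\ref{lem:hidden} with $\delta=\frac1{10}$, $\eta=0$ and a large constant $\vartheta$. Let $v$ be half the difference of the two densities of $\ln Y$. Its Fourier transform is $\wt d(1-c+\iota t)\,\E\eps^{\iota t}$, whose modulus is at most $n^{-3}(1+|t|)^{-2}$. In the super smooth case this follows from (c) and \eqref{eq:fill}. In the fixed band case it follows from (c) and
\[
P[W_\vartheta](z+3b)=\vartheta P[W]((z+3b)/\vartheta)\ge\vartheta L/4,
\]
which holds for $z\in\mathcal S$ with $|t|\le k_0$ once $\vartheta$ is large.

Thus $\|v\|_\infty\le n^{-3}$. By (b) and $\E|\ln\eps|<\infty$ we have $\int|wv(w)|\dd w\le\fC$. Splitting the integral at $|w|=n^{3/2}$ gives $\|v\|_{L^1}\le\fC n^{-3/2}$. The total variation distance between the two laws of the sample is at most $n\|v\|_{L^1}\to0$. The claim follows from (a) and \eqref{eq:lecam}.
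\end{proof}

\section{Proofs of Section \ref{sec:unknown}}\label{app:pairs}

\begin{proof}[Proof of Proposition \ref{prop:pairs}]
We keep the conventions of Appendix~\ref{app:known} and apply Lemma~\ref{lem:hidden} with $\vartheta=1+\delta$. Part (a) provides the signals and their separation. It remains to construct the errors.

\medskip\noindent\textbf{Step I: A least favourable error.}
Fix $\beta'$ with $\max(\alpha\beta,\beta-1)<\beta'<\beta$. Put $\langle z\rangle=(9b^2-z^2)^{1/2}$, so that $\langle z\rangle=|t|+O(1)$ on $\mathcal S$. Define a real function $J$ by
\[
\wt J(z)=\exp\big(-a\langle z\rangle^\beta+\langle z\rangle^{\beta'}\big).
\]
On $\mathcal S$ we have $\ln|\wt J(z)|=-a|t|^\beta+(1+o(1))|t|^{\beta'}$ as $|t|\to\infty$. Moving the inversion integral to the edges of $\mathcal S$ gives $|J(w)|\le\fC e^{-2b|w|}$.

Define the real function $h$ by $\wt h(\iota t)=\exp(-t^{2j})$, with an integer $j>\beta$. It decays faster than every exponential. The transform of $h^2$ is positive on the imaginary axis and $O(e^{-\fc|t|^{2j}})$ on $\mathcal S$. Set
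\[
G_1=h^2+\varkappa J,\qquad G=C_G\,e^{-b|\cdot|}*G_1 .
\]
For a small constant $\varkappa>0$ we have $G(w)\asymp e^{-b|w|}$, and we choose $C_G$ so that $\wt G(1-c)=1$. Then $G$ represents an error density that depends only on $c,a,\beta,\beta'$. It satisfies
\begin{equation}\label{eq:G}
\wt G(\iota t)\ge c_G\,e^{-a|t|^\beta+|t|^{\beta'}/2},\qquad
|\wt G_1(z)|\le\fC e^{-a|t|^\beta+2|t|^{\beta'}}\quad\text{on }\mathcal S,
\end{equation}
with a constant $c_G>0$ depending only on $G$. Put $r_0=\max\{1,\,2/c_G,\,2\wt G(c-1)\}$.

Let $U$ be either function in Lemma~\ref{lem:hidden}(c). By \eqref{eq:fill}, \eqref{eq:G} and $\Gamma=n^{o(1)}$,
\[
|\wt G_1(z)U(z)|\le n^{-1/2-\fc}(1+|t|)^{-2}\qquad\text{on }\mathcal S .
\]
The real function with transform $\wt G_1U$ is thus bounded by $n^{-1/2-\fc}e^{-2b|w|}$. Convolving it with $C_Ge^{-b|\cdot|}$ gives a function $v_U$ with
\begin{equation}\label{eq:vU}
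\wt v_U=\wt GU,\qquad\sup_w|v_U(w)|/G(w)=o(n^{-1/2}).
\end{equation}

\medskip\noindent\textbf{Step II: The case $N\le M$.}
Take $\eta=0$, $U=\wt d$ and the error $G$ in both pairs. The laws of $Y$ are represented by $F_**G\pm v_U$, and $F_**G\ge\frac12F_0*G\ge\fc\,G$. By \eqref{eq:vU} their squared Hellinger distance is $o(1/N)$. The error samples have the same law, so the total variation distance between the laws of the data tends to zero.

\medskip\noindent\textbf{Step III: The case $M<N$.}
Take $U=\wt d/\wt F_*$ and $G_\pm=G\mp v_U$. By \eqref{eq:vU} and $U(1-c)=0$, these functions represent probability densities $g_\pm$ whose squared Hellinger distance is $o(1/M)$. On the imaginary axis
\[
\wt F_\pm\wt G_\pm=\wt F_*(1\pm U)\,\wt G(1\mp U)=\wt F_*\wt G\,(1-U^2).
\]
So $Y$ has the same law under both pairs, and the total variation distance again tends to zero.

It remains to choose $\eta$ such that $g_\pm\in\cG$. The moment condition holds because $G_\pm\le2G$. By \eqref{eq:G} it suffices to ensure
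\begin{equation}\label{eq:nozero}
|1\pm U(\iota t)|\ge\tfrac12e^{-|t|^{\beta'}/2}\qquad\text{for all }t\in\R .
\end{equation}
By symmetry we may assume $t\ge0$. Lemma~\ref{lem:hidden}(c) and \eqref{eq:fill} give $|U(\iota t)|\le\frac12$ for $t\le k_0$ and for $t\ge\Gamma$. By Cauchy's estimate, $t\mapsto U(\iota t)$ is Lipschitz with constant $\Gamma$.

Write $U=(1-\eta_1+\eta_2z/k)U_0$ and fix $t\in[1,\Gamma]$. Call $\eta\in[0,1/k]^2$ bad for $t$ if $|1\pm U(\iota t)|\le2\Gamma^{-7}$ for one of the signs. If a bad $\eta$ exists, then $|U_0(\iota t)|\ge1/(4\Gamma)$. The affine map $\eta\mapsto U(\iota t)$ then has a Jacobian of modulus $|U_0(\iota t)|^2t/k\ge1/(16\Gamma^3)$. So the bad set has area at most $\fC\Gamma^{-11}$.

A grid of mesh $\Gamma^{-8}$ in $[1,\Gamma]$ has $O(\Gamma^9)$ points. Their bad sets have total area at most $\fC\Gamma^{-2}<k^{-2}$, so some $\eta$ is bad for none of them. For this $\eta$ the Lipschitz bound gives $|1\pm U(\iota t)|\ge\Gamma^{-7}$ on $[1,\Gamma]$. Finally $\ln\Gamma\le L^{\alpha+o(1)}=o(k_0^{\beta'})$, since $\beta'/\beta>\alpha$. Thus \eqref{eq:nozero} also holds for $k_0\le t\le\Gamma$, and the proof is complete.
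\end{proof}

\end{document}
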